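# At Which Radius Does Each Homology Group of a Light-Tailed Random Geometric Graph Vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clique (Vietoris–Rips) complex of a random geometric graph sampled from a radial light-tailed density on $\mathbb R^d$, $d\ge2$, at radii where the graph is disconnected. Each homology group has its own sharp threshold: the $k$-th group vanishes for good at
$$\frac{1+o(1)}{1+(2-\sqrt3)k}$$
times the connectivity radius, whatever the dimension and the tail. We determine the growth exponent of each Betti number below its threshold, allowing $k$ to grow with the sample size, and we identify the last cycles. For smooth tails, when $d\ge3$ or $k=1$, we prove Poisson and Gumbel limit laws with explicit constants. The main tool is a deterministic inequality bounding how far a point set must protrude from a densely sampled ball in order to carry a $k$-cycle.

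## 1 Introduction

Sample about $n$ points from a density $e^{-\psi(|x|)}$ on $\mathbb R^d$ and join two of them when their distance is at most $r$. For superexponential tails, de Kergorlay [13] studies the transition to connectivity, which takes place at radii of order
$$\tau_n:=\frac{(d-1)\log\log n}{\psi'(\psi^{\leftarrow}(\log n))}.$$
His motivation is that the Laplacian of a disconnected graph has too large a kernel for spectral clustering. He also uses disconnection to argue that the condition of Owada and Adler [16] for a union of balls to be contractible has the right order.

Both arguments concern homology in degree zero. The cliques of the same graph define a Laplacian in each degree $k\ge1$, whose kernel has dimension equal to the $k$-th Betti number. Since $\mathbb R^d$ is contractible, all these kernels are artefacts of sampling. We ask which of them are present in the disconnected regime, and at which radius each one disappears.

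They disappear one at a time, from the top degree down. Three-dimensional cycles survive until about $0.554\,\tau_n$, two-dimensional cycles until $0.651\,\tau_n$, loops until $0.789\,\tau_n$, and extra components until $\tau_n$. The sequence is infinite even in the plane. Its constants are the solution of an extremal problem in Euclidean geometry.

## 2 Extreme Points and the Topology of Geometric Complexes

Degree zero is classical. Penrose [19] proved a Gumbel law for the connectivity radius of a Gaussian sample. Hsing and Rootzén [11] treated a broad class of planar densities, and Gupta and Iyer [9] treated the largest nearest-neighbour link for Weibull-type tails. Our contribution concerns $k\ge1$.

On bounded convex domains, Kahle [12] and Müller and Stehlík [15] locate the vanishing of Rips homology up to a constant factor. For Čech complexes on the torus, Bobrowski [6] found sharp thresholds in each degree, all later than connectivity.

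For unbounded support, Adler, Bobrowski and Weinberger [2] introduced *crackle*, the homology created by the tail, and showed that it is arranged in layers according to degree. Limit theorems followed in [16, 17, 18]. The cycles counted in [2, 16] lie in small components detached from the core of the sample. The last cycles of the Rips complex turn out to be attached to the core. To our knowledge, their thresholds have not been determined before.

The following heuristic explains the constants. Measure heights from the boundary of the dense core. A group of nearby outlying points occurs somewhere in the sample when the sum of their heights is less than $\tau_n$. A vertex $x$ needs height $r$ to have no neighbour in the core. Two neighbours of $x$ that are not adjacent to each other then need total height $(2-\sqrt3)r$; in the extremal position they form an equilateral triangle with $x$. The vertex $x$, $k$ such pairs and one point of the core can span a $k$-sphere. The main work is to prove that no other $k$-cycle is cheaper.

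We use several known ideas. Sweeping a complex by a growing sphere is the method by which Attali, Lieutier and Salinas [4] collapse Čech and Rips complexes of dense samples of convex sets, and a sweep of this kind goes back to Wegner [21]. Lemma 5.1 is a discrete Morse version of the bound of Hà and Van Tuyl [10] on the regularity of an edge ideal by the matching number. Detecting a cross-polytope cycle by a maximal simplex is standard; see [1].

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\kappa$, $c_k$ | $2-\sqrt3$ and $1+\kappa k$ |
| $a_n$ | $1/\psi'(\psi^{\leftarrow}(\log n))$ |
| $\ell$ | $(d-1)\log\log n$, so that $\tau_n=a_n\ell$ |
| $B(x,r)$ | closed Euclidean ball |
| $\omega_j$ | area of the unit sphere $S^j$, with $\omega_0=2$ |
| w.h.p. | with probability tending to $1$ as $n\to\infty$ |

## 3 Setting

### 3.1 Light tail densities

Fix $d\ge2$. We say that a probability density $q(x)=e^{-\psi(|x|)}$ has a **light tail** if $\psi$ is continuous on $[0,\infty)$ and eventually $C^1$, and $\psi'$ is eventually positive and regularly varying with exponent $v-1$ for some $v>0$. The normalizing constant is absorbed in $\psi$. This includes the subexponential ($v<1$), exponential ($v=1$) and superexponential ($v>1$) light tails analysed in [13]. We do not assume $r\le1$.

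Write $\psi^\leftarrow$ for the eventual inverse of $\psi$. It is regularly varying with exponent $1/v$, and $y\psi'(y)\sim v\psi(y)$ by Karamata's theorem [5]. Let $\mathcal P_n$ be a Poisson process of intensity $nq$.

### 3.2 Clique complexes

For a finite $X\subset\mathbb R^d$, let $G(X,r)$ join distinct points at distance at most $r$. Let $\mathcal R(X,r)$ be the complex whose simplices are its nonempty cliques. Homology is reduced, with integer coefficients. Put
$$\beta_k(r):=\operatorname{rank}\tilde H_k(\mathcal R(\mathcal P_n,r)),\qquad T_{k,n}:=\sup\{r:\tilde H_k(\mathcal R(\mathcal P_n,r))\ne0\}.$$
Thus $T_{0,n}$ is the connectivity radius.

**Definition 1.** A vertex is a **$k$-spike** if it has exactly $2k$ neighbours and the non-adjacent pairs among them form a perfect matching. Let $Z_k(r)$ be the number of $k$-spikes at radius $r$.

A $0$-spike is an isolated vertex.

### 3.3 Acyclic matchings

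A *matching* on a family of finite sets is a collection of disjoint pairs $(\Delta,\Delta\cup\{y\})$ of its members. It is *acyclic* if reversing the matched edges of the downward-directed Hasse diagram creates no directed cycle. Unmatched members are *critical*. We use three standard facts ([8], [14, Chapter 11]).

- Pairing sets by adding or removing one fixed vertex is acyclic.
- Suppose a family is partitioned into totally ordered classes, and a subset never lies in a later class than a set containing it. Then a union of acyclic matchings on the classes is acyclic.
- A simplicial complex with an acyclic matching is homotopy equivalent to a CW complex with one $k$-cell for each critical $k$-simplex.

## 4 Outline of the results

Throughout, $q$ has a light tail.

**Theorem 4.1 (Thresholds in every degree).** *Let $\varepsilon\in(0,1)$ and suppose that $r_n/a_n=\omega(\log\log\log n)$. Then w.h.p. the following hold simultaneously for all $k\ge0$.*

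1. *If $c_kr_n\ge(1+\varepsilon)\tau_n$, then $\tilde H_k(\mathcal R(\mathcal P_n,r))=0$ for every $r\ge r_n$. If also $k\ge1$, each of these complexes is homotopy equivalent to a CW complex of dimension less than $k$.*
2. *If $c_kr_n\le(1-\varepsilon)\tau_n$, then $\beta_k(r_n)>0$ and*
$$\left|\frac{\log\beta_k(r_n)}{(d-1)\log\log n}-\Big(1-\frac{c_kr_n}{\tau_n}\Big)\right|\le\varepsilon.$$

Two consequences are immediate. The second lies inside the regime $r_n=o(\tau_n)$ considered in [13].

**Corollary 4.2.** *For each fixed $k\ge0$, in probability,*
$$\frac{T_{k,n}}{\tau_n}\to\frac1{1+(2-\sqrt3)k}.$$
*If $r_n/a_n=\omega(\log\log\log n)$ and $r_n=o(\tau_n)$, the largest degree in which $\mathcal R(\mathcal P_n,r_n)$ has homology, divided by $\tau_n/r_n$, tends to $2+\sqrt3$ in probability.*

Next, spikes play in degree $k$ the role that isolated vertices play in degree zero.

**Theorem 4.3 (The last cycles).** *Fix $k\ge1$ and $t>0$, and let $r_n=t\tau_n$.*

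1. *If $t<1/c_k$, then $Z_k(r_n)/\beta_k(r_n)\to1$ in probability.*
2. *If $t>1/(c_k+\frac1{100})$, then w.h.p. $\tilde H_k(\mathcal R(\mathcal P_n,r))\cong\mathbb Z^{Z_k(r)}$ for all $r\ge r_n$.*

*In particular, $T_{k,n}$ is w.h.p. exactly the radius at which the last $k$-spike disappears.*

To describe the critical window, set
$$\gamma:=\sqrt3\,\omega_{d-2}\Big(\frac{\sqrt3}{8\pi}\Big)^{\frac{d-1}2},\qquad A:=(2k-1)!!\,\omega_{d-1}\Big(\frac{v^2}{2\pi}\Big)^{\frac{d-1}2}\gamma^k,\qquad\theta:=\frac{k(d-3)-(d-1)}2.$$

**Theorem 4.4 (Critical window).** *Suppose in addition that $\psi$ is eventually $C^2$ and $\psi''(y)=O(\psi'(y)/y)$. Fix $k\ge1$, with $k=1$ if $d=2$. For $\zeta\in\mathbb R$ define $r_n$ by*
$$c_kr_n/a_n=\ell+\theta\log(\ell/c_k)+\log A+\zeta.$$
*Then $\beta_k(r_n)$ converges in law to a Poisson variable of mean $e^{-\zeta}$, and*
$$\mathbb P(T_{k,n}\le r_n)\to\exp\left(-\Big(1+\frac{4k}{\sqrt3\,c_k}\Big)e^{-\zeta}\right).$$

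The extra term in the last exponent comes from cycles born after $r_n$. So, with probability bounded away from zero, $\tilde H_k$ vanishes in the window and then reappears.

For the standard Gaussian on $\mathbb R^3$ one may take $a_n=(2\log n)^{-1/2}$, and the constants are $\theta=-1$ and $A=8(2k-1)!!\,(3/4)^k$.

## 5 Cycles Outside a Dense Core

This section is deterministic.

### 5.1 A matching on the cliques of a graph

**Lemma 5.1.** *The cliques of a finite graph $H$, including the empty clique, have an acyclic matching with the following properties.*

*(a) If some vertex is adjacent to all the others, no clique is critical.*

*(b) Each critical clique $\pi$ has an injection $w\mapsto w'$ into $V(H)\setminus\pi$ such that $w$ and $w'$ are non-adjacent.*

*(c) If a critical clique has $|V(H)|/2$ vertices, it is the only critical clique, and the non-edges of $H$ form a perfect matching.*

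*Proof.* We use induction on $|V(H)|$. If $H$ has no vertices, the empty clique is critical and the claims hold.

Otherwise choose a vertex $y$ with the fewest non-neighbours, and call these $w_1,\dots,w_m$. Let the class of a clique be the largest $i$ such that it contains $w_i$, or $0$ if there is none. Match class $0$ completely by adding or removing $y$. Class $i\geq1$ consists of the sets $\{w_i\}\cup\pi_i$, where $\pi_i$ is a clique of the graph $H_i$ induced on the neighbours of $w_i$ other than $w_{i+1},\dots,w_m$. Match it by induction. The union of these matchings is acyclic.

In case (a) we have $m=0$. For (b), note that $H_i$ contains neither $w_i$ nor $y$, and extend the injection for $\pi_i$ by $w_i'=y$.

In case (c), applying (b) to $H_i$ gives $|V(H_i)|\ge|V(H)|-2$, so $H_i=H-\{y,w_i\}$. Thus $w_i$ has exactly one non-neighbour, and $m=1$ by the choice of $y$. Now apply (c) to $H_i$. ∎

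### 5.2 The height inequality

Let $X\subset\mathbb R^d$ be finite, $o\in X$, $\rho\ge0$ and $0<\delta\le r/20$. Assume that
$$\text{every ball of radius $\delta$ centred in $B(o,\rho+3\delta)$ meets $X$.}\tag{1}$$
Call $h(x):=|x-o|-\rho$ the *height* of $x$.

**Proposition 5.2.** *The complex $\mathcal R(X,r)$ has an acyclic matching in which $\{o\}$ is critical, and every other critical $k$-simplex lies in a set $W\subset X$ such that*
$$|W|\le2k+1,\quad\operatorname{diam}W\le2r,\quad\min_Wh>0,\quad\max_Wh>\frac r2,\quad\sum_{w\in W}h(w)>c_kr.$$

*Proof.* **Step 1: the base of a simplex.** For a simplex $\Delta$ let $K_\Delta:=\bigcap_{x\in\Delta}B(x,r)$. This convex set contains $\Delta$, and has the centroid of $\Delta$ in its interior. Let $z_\Delta$ be its unique point nearest to $o$.

Suppose that $z:=z_\Delta\ne o$. Define the *base* of $\Delta$ to be $\sigma:=\{x\in\Delta:|x-z|=r\}$, and put
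$$\mathbf e:=\frac{z-o}{|z-o|},\qquad\xi_x:=\frac{x-z}r\quad(x\in\sigma),\qquad g(w):=\langle w-z,\mathbf e\rangle.$$
Since $K_\Delta$ has an interior point, the Karush–Kuhn–Tucker conditions give $\mathbf e=\sum_{x\in\sigma}\lambda_x\xi_x$ with $\lambda_x\ge0$. All these vectors are unit vectors, so $\sum_x\lambda_x\ge1$.

The condition $|w-x|\le r$ reads $\langle w-z,\xi_x\rangle\ge|w-z|^2/(2r)$. Summing with weights $\lambda_x$, and using $|w-o|\ge\langle w-o,\mathbf e\rangle$, we obtain
$$h(w)-h(z)\ge g(w)\ge\frac{|w-z|^2}{2r}\qquad(w\in K_\sigma).\tag{2}$$
In particular $z_\sigma=z$, so the base determines $z$.

The second inequality in (2) says that $K_\sigma\subset B(z+r\mathbf e,r)$. If two points of this ball are more than $r$ apart, the parallelogram law puts their midpoint at distance less than $\sqrt3\,r/2$ from the centre. Hence
$$g(w)+g(w')>\kappa r\qquad(w,w'\in K_\sigma,\ |w-w'|>r).\tag{3}$$
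Since $\sigma$ is a clique, $\langle\xi_x,\xi_y\rangle\ge1/2$ for all $x,y\in\sigma$. Therefore
$$\sum_{x\in\sigma}g(x)=r\sum_{y\in\sigma}\lambda_y\sum_{x\in\sigma}\langle\xi_x,\xi_y\rangle\ge\frac{|\sigma|+1}2\,r.\tag{4}$$

**Step 2: the matching.** The first class consists of the simplices with $z_\Delta=o$, that is, those contained in $B(o,r)$. Adding or removing $o$ matches all of them except $\{o\}$.

Group the remaining simplices by their base. Order these classes lexicographically by $(|z_\sigma-o|,|\sigma|)$, breaking ties arbitrarily. If $\Delta'\subset\Delta$, then $|z_{\Delta'}-o|\le|z_\Delta-o|$. In case of equality, uniqueness of the nearest point gives $z_{\Delta'}=z_\Delta$; then either both simplices are in the first class, or the base of $\Delta'$ is contained in that of $\Delta$. So the order is compatible with inclusion.

For a base $\sigma$ with $z=z_\sigma$, let
$$Y_\sigma:=\{y\in X\cap K_\sigma:|y-z|<r\}.$$
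Every simplex with base $\sigma$ has the form $\sigma\cup\pi$, where $\pi\subset Y_\sigma$ is a possibly empty clique. Conversely, each such union is a clique with $z\in K_{\sigma\cup\pi}\subset K_\sigma$, so its base is $\sigma$. Match this class by applying Lemma 5.1 to $G(Y_\sigma,r)$. Together these matchings are acyclic.

**Step 3: classes with $h(z)\le0$.** Let $p:=z+3\delta\mathbf e$. By (1) there is $y\in X$ with $|y-p|\le\delta$. For $w\in K_\sigma\cap B(z,r)$, inequality (2) gives
$$|w-p|^2\le\Big(1-\frac{3\delta}r\Big)|w-z|^2+9\delta^2\le r^2-3\delta r+9\delta^2\le(r-\delta)^2.$$
So $y$ is within distance $r$ of every point of $\sigma\cup Y_\sigma$. Also $|y-z|\le4\delta<r$, whence $y\in Y_\sigma$. By Lemma 5.1(a), the class has no critical simplex.

**Step 4: classes with $h(z)>0$.** Let $\sigma\cup\pi$ be a critical $k$-simplex. Let $W$ consist of $\sigma$, $\pi$, and the partners of the points of $\pi$ given by Lemma 5.1(b). Then $|W|\le2k+1$ and $W\subset K_\sigma\cap B(z,r)$. By (2), $h>g\ge0$ on $W$. By (4), some point of $\sigma$ has height greater than $r/2$. Since $|\sigma|+|\pi|=k+1$, inequalities (3) and (4) give
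$$\sum_{w\in W}h(w)>\Big(\frac{|\sigma|+1}2+\kappa|\pi|\Big)r=\Big(c_k+(|\sigma|-1)\big(\tfrac12-\kappa\big)\Big)r.\tag{5}$$
As $\kappa<1/2$, this completes the proof. ∎

### 5.3 Spikes

In this subsection $\beta_k$ and $Z_k$ refer to $\mathcal R(X,r)$.

**Lemma 5.3.** *Let $x_1,\dots,x_N$ be $k$-spikes. Suppose that for each $i$ there is a vertex $y_i\ne x_i$ adjacent to all the neighbours of $x_i$ but not to $x_i$. Let $S_i$ consist of $x_i$, its neighbours and $y_i$. If $x_i\notin S_j$ whenever $i\ne j$, then $\beta_k\ge N$.*

*Proof.* The set $S_i$ spans the boundary of a $(k+1)$-dimensional cross-polytope. Its fundamental cycle has coefficient $\pm1$ on a $k$-simplex containing $x_i$, and the other $N-1$ cycles have coefficient $0$ there. This simplex is maximal in $\mathcal R(X,r)$, so every boundary also has coefficient $0$ on it. The $N$ classes are therefore independent. ∎

Fix $k\ge1$. Call $W\subset X$ *heavy* if $|W|\le2k+2$, $\operatorname{diam}W\le2r$, $h\ge0$ on $W$, and $\sum_Wh\ge(c_k+\frac1{100})r$.

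**Proposition 5.4.** *Suppose that $\rho\ge r$ and that each ball in (1) contains at least $2k+2$ points of $X$. Then*
$$|\beta_k-Z_k|\le4^{k+1}\,\#\{\text{heavy sets}\}.$$

*Proof.* If $h(x)\le r$, then $B(x,r)$ contains one of the balls in (1), so $x$ has at least $2k+1$ neighbours. Hence, for any $\rho\ge0$,
$$\text{every $k$-spike has height greater than $r$.}\tag{6}$$

Let $x$ be any vertex with $h(x)>r$. Then $\{x\}$ is its own base, with $z=x-r\mathbf e$ and $h(z)>0$. Suppose that $W$ consists of $x$ and $k$ disjoint non-adjacent pairs of neighbours of $x$, and that $W$ lies in no heavy set. By (2) and (3), all neighbours of $x$ have positive height, and each pair has total height greater than $\kappa r$. Neither $W$ nor $W\cup\{y\}$, for a further neighbour $y$, is heavy. Using (2) again, we deduce that
$$\begin{aligned}&h(z)<r/100,\\&h(w)<(\kappa+\tfrac1{100})r\ \text{ and }\ |w-z|<3r/4&&\text{for }w\in W\setminus\{x\},\\&h(y)<r/100\ \text{ and }\ |y-z|<r/7&&\text{for each neighbour }y\notin W\text{ of }x.\end{aligned}\tag{7}$$

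*Upper bound.* Consider a critical $k$-simplex that lies in no heavy set, and the set $W$ from Step 4. By (5), the base is a single vertex $x$, and $h(x)=h(z)+r>r$. So (7) applies, and $Y_{\{x\}}$ is the set of all neighbours of $x$.

A neighbour outside $W$ would be adjacent to every other vertex of $Y_{\{x\}}$, since $\frac34+\frac17<1$. This contradicts Lemma 5.1(a). Thus $x$ has exactly $2k$ neighbours. By Lemma 5.1(c), $x$ is a $k$-spike and its class has only one critical simplex. A heavy set has at most $4^{k+1}$ subsets, and $\beta_k$ is at most the number of critical $k$-simplices, so the upper bound follows.

*Lower bound.* Let $x$ be a $k$-spike that lies in no heavy set. By (6), we may apply (7) to its closed neighbourhood. The point $z-r\mathbf e/10$ lies in $B(o,\rho)$, so some $y\in X$ is within $\delta$ of it. This $y$ is more than $r$ from $x$ and less than $9r/10$ from every neighbour of $x$. Both $y$ and the neighbours of $x$ have height less than $r$, so none of them is a $k$-spike. Lemma 5.3 therefore applies to all such $x$ at once. Each heavy set excludes at most $2k+2$ spikes. ∎

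## 6 Light Tail Densities

### 6.1 Rescaling

Let $R_n:=\psi^\leftarrow(\log n)$ and $\bar R_n:=\psi^\leftarrow(\log n+d\log a_n)$. Regular variation gives $\log a_n=O(\ell)$ and $\bar R_n\sim R_n$, so
$$\Lambda:=\bar R_n/a_n\sim v\log n,\qquad\Lambda^{d-1}=\Theta(e^\ell).$$
From now on we work with $X:=\mathcal P_n/a_n$ and the radius $s:=r_n/a_n$. All three theorems assume or imply $\log\ell=o(s)$.

Put $u(x):=|x|-\Lambda$. The intensity of $X$ is
$$\mu(x)=e^{-\phi(u(x))},\qquad\phi(u):=\psi(\bar R_n+a_nu)-\psi(\bar R_n).$$
We also write $\mu$ for the intensity measure. By the uniform convergence theorem for regularly varying functions [5],
$$\phi(0)=0,\qquad\epsilon_n:=\sup_{|u|\le\ell^2}|\phi'(u)-1|\to0.\tag{8}$$

**Lemma 6.1.** *The following event $\mathcal G$ holds w.h.p.: every unit ball centred in $\{u\le-2\log\ell\}$ contains at least $\ell$ points of $X$, and no point of $X$ has $u>2\ell$.*

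*Proof.* Take a grid of cubes of diameter $1$. There are $e^{O(\ell)}$ cubes meeting $\{u\le-2\log\ell\}$. For large $y$ we have $\psi(y)=\max_{[0,y]}\psi$, so the intensity on these cubes is at least $\ell^{2-o(1)}$ by (8). Each contains fewer than $\ell$ points with probability at most $\exp(-\ell^{2-o(1)})$. A union bound gives the first claim.

Let $y_0:=\bar R_n+2a_n\ell$ and $M:=(v/2)\log n$. For large $n$ and $y\ge y_0$ we have $y\psi'(y)\ge M$, so $e^{-\psi(y)}\le e^{-\psi(y_0)}(y/y_0)^{-M}$. Integrating, the expected number of points with $u>2\ell$ is $O(\Lambda^de^{-\phi(2\ell)}/M)=e^{-\ell+o(\ell)}$. ∎

On $\mathcal G$, choose $o\in X$ with $|o|\le1$. Condition (1) holds with $\delta=1$ and $\rho=\Lambda-2\log\ell-4$. Setting $b:=2\log\ell+5$, we have
$$h\le u+b\le3\ell\quad\text{on }X.\tag{9}$$

Let $N(m,T)$ count the $m$-point subsets $W\subset X\cap\{-b\le u\le\ell^2\}$ with $\operatorname{diam}W\le\ell^2$ and $\sum_W(u+b)\ge T$.

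**Lemma 6.2.** *There is $C=C(d)$ such that, for large $n$ and all $m\ge1$, $T\ge0$,*
$$\mathbb EN(m,T)\le\ell^{Cm}\exp\big(\ell-(1-\epsilon_n)T\big).$$

*Proof.* By (8), $\phi(u)\ge(1-\epsilon_n)(u+b)-2b$ for $-b\le u\le\ell^2$. The product of the intensities over such a set is thus at most $e^{2bm-(1-\epsilon_n)T}$. The first point ranges over a shell of volume $O(e^\ell\ell^2)$, and each other point over a ball of radius $\ell^2$. The Mecke formula gives the bound. ∎

### 6.2 Upper bounds in Theorem 4.1

On $\mathcal G$, apply Proposition 5.2 at any radius $s'\ge s$. If $s'\ge6\ell$, then (9) shows that $\{o\}$ is the only critical simplex. If $s'<6\ell$, each set $W$ supplied by the proposition is counted by $N(|W|,c_ks)$. Hence, simultaneously for all $s'\ge s$, the number of critical $k$-simplices other than $\{o\}$ is at most
$$U_k:=\sum_{m=1}^{2k+1}2^mN(m,c_ks).$$
Since $2k+1\le8c_k$ and $\log\ell=o(s)$, Lemma 6.2 gives
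$$\mathbb EU_k\le\exp\big(\ell-(1-o(1))c_ks\big)\quad\text{uniformly in }k.$$
Summing over all $k$ with $c_ks\ge(1+\varepsilon)\ell$ gives a geometric series whose sum tends to zero. This proves part 1.

There are at most $\ell$ values of $k$ with $c_ks\le\ell$. For each of them, Markov's inequality gives
$$\mathbb P\big(U_k>e^{\ell-c_ks+\varepsilon\ell}\big)\le e^{-\varepsilon\ell+o(\ell)}.$$
As $\beta_k\le U_k$ on $\mathcal G$, this proves the upper bound in part 2.

### 6.3 Lower bound in Theorem 4.1

Suppose $c_ks\le(1-\varepsilon)\ell$, and put $\eta:=\varepsilon/60$ and $\alpha:=\eta/(2k+2)$. Given orthogonal unit vectors $\mathbf e,\mathbf f$, define
$$z:=(\Lambda+2\eta s)\mathbf e,\qquad x^*:=z+s\mathbf e,\qquad p:=z+\big(\tfrac\kappa2+\eta\big)s\mathbf e,$$
$$w_i^\pm:=p\pm\frac s2\Big(1+\frac{\alpha^2}{10}\Big)\big(\cos(i\alpha)\mathbf f+\sin(i\alpha)\mathbf e\big),\qquad1\le i\le k.$$
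For $i\ne j$ we have
$$|w_i^+-w_i^-|=\Big(1+\frac{\alpha^2}{10}\Big)s,\qquad|w_i^+-w_j^-|\le\Big(1+\frac{\alpha^2}{10}\Big)\cos\frac\alpha2\;s\le\Big(1-\frac{\alpha^2}{90}\Big)s.$$
Two points with the same sign are at distance between $\alpha s/3$ and $\eta s$. Each $w_i^\pm$ is within $\eta s/3$ of $p\pm s\mathbf f/2$, so
$$|w_i^\pm-x^*|\le\Big(\sqrt{1-\sqrt3\eta+\eta^2}+\frac\eta3\Big)s\le\Big(1-\frac\eta3\Big)s.$$

Put a ball of radius $\alpha^2s/400$ around $x^*$ and around each $w_i^\pm$. These balls are disjoint and lie in $B^*:=B(x^*,(1+\eta)s)$. Call the placement *successful* if each small ball contains exactly one point of $X$ and $B^*$ contains no other. By the estimates above, the point near $x^*$ is then a $k$-spike. On $\mathcal G$ there is also a vertex within distance $1$ of $z-s\mathbf e/4$. It is adjacent to all the neighbours of the spike, but not to the spike.

We bound the probability of success, uniformly in $k$. On $B^*$ we have $u\ge\eta s$, so $\mu(B^*)\to0$. For $|y|\le2s$,
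$$u(z+y)=2\eta s+\langle y,\mathbf e\rangle+O(s^2/\Lambda).$$
So for any choice of one point in each small ball, the values of $u$ sum to at most $(c_k+7\eta(k+1))s\le(1+28\eta)c_ks$. Each small ball has volume at least $e^{-o(s)}$, because $k\le\ell$ and $\log\ell=o(s)$. The probability of success is $e^{-\mu(B^*)}$ times the product of the masses of the small balls. By (8), it is at least $e^{-c_ks-29\eta\ell}$ for large $n$.

Choose at least $e^{\ell-\eta\ell}$ placements whose points $z$ are $10s$ apart. They succeed independently, and the mean number of successes is at least
$$e^{\ell-c_ks-\varepsilon\ell/2}\ge e^{\varepsilon\ell/2}.$$
By Chebyshev's inequality, the number of successes is at least half its mean, except with probability at most $4e^{-\varepsilon\ell/2}$. Lemma 5.3 and a union bound over $k$ complete the proof of Theorem 4.1. ∎

### 6.4 Proof of Theorem 4.3

Fix $k\ge1$ and suppose $s=\Theta(\ell)$. Put
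$$N^*:=\sum_{m=1}^{2k+2}N\big(m,(c_k+\tfrac1{100})s\big),\qquad\text{so that}\qquad\mathbb EN^*\le e^{\ell-(c_k+1/100)s+o(\ell)}.\tag{10}$$
On $\mathcal G$, we claim that at every radius $s'\ge s$,
$$|\beta_k-Z_k|\le4^{k+1}N^*.\tag{11}$$
For $s'<6\ell$ this follows from Proposition 5.4, since every heavy set is counted by $N^*$. For $s'\ge6\ell$ both numbers vanish, by Section 6.2, (6) and (9).

If $t<1/c_k$, then (10) and Theorem 4.1(2), with $\varepsilon$ small, give $N^*/\beta_k\to0$ in probability. This proves part 1.

If $t>1/(c_k+\frac1{100})$, then $N^*=0$ w.h.p., so the rank is as claimed. Moreover $c_{k+1}t>1$. By Theorem 4.1(1), the complexes have the homotopy type of CW complexes of dimension at most $k$, so $\tilde H_k$ is free. This proves part 2. For the last assertion, choose $t$ in both ranges and use Theorem 4.1(2). ∎

## 7 The Critical Window

### 7.1 An integral over pairs

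Fix a unit vector $\mathbf e$ and define
$$V(t):=\int_{|w|\le t}e^{\langle w,\mathbf e\rangle}dw,\qquad J(t):=\iint_{|w|,|w'|\le t<|w-w'|}e^{\langle w+w',\mathbf e\rangle}dw\,dw'.$$
Let $J_\partial(t)$ be defined like $J(t)$, but with $w$ on the sphere $|w|=t$ and integrated against surface measure.

**Lemma 7.1.** *As $t\to\infty$,*
$$V(t)\sim(2\pi t)^{\frac{d-1}2}e^t,\qquad\frac{J(t)}{V(t)^2}\sim\gamma\,t^{\frac{d-3}2}e^{-\kappa t},\qquad\frac{J_\partial(t)}{J(t)}\to\frac2{\sqrt3}.$$
*Under the normalized integrand of either $J$ or $J_\partial$, the pair $(w,w')/t$ converges in law to $\frac12(\sqrt3\mathbf e+\mathbf f,\sqrt3\mathbf e-\mathbf f)$, where $\mathbf f$ is uniform on the unit sphere of $\mathbf e^\perp$.*

*Proof.* By Laplace's method,
$$\Phi(M):=\int_{S^{d-1}}e^{M\langle\xi,\mathbf e\rangle}d\xi\sim(2\pi/M)^{\frac{d-1}2}e^M,$$
and the mass concentrates at $\xi=\mathbf e$. The first claim follows from $V(t)=\int_0^ty^{d-1}\Phi(y)dy$.

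Let $p=|w|$, $p'=|w'|$ and $D=|w-w'|$, and let $\vartheta$ be the angle between $w$ and $w'$. Integrating over the orientation of the triangle, the measure $e^{\langle w+w',\mathbf e\rangle}dw\,dw'$ gives $(p,p',D)$ the density
$$\omega_{d-2}(pp')^{d-2}D\sin^{d-3}\!\vartheta\ \Phi(M),\qquad M:=|w+w'|=\sqrt{2p^2+2p'^2-D^2}.$$
Write $(p,p',D)=(t-y_1,t-y_2,t+y_3)$ with $y_i\ge0$. Then $M^2\le3t^2-2t\sum y_i$, so $M\le\sqrt3t-\sum y_i/\sqrt3$. The region $\sum y_i>t^{1/3}$ therefore contributes at most $t^{O(1)}\exp(\sqrt3t-t^{1/3}/\sqrt3)$ to either integral, which is negligible. On the remaining region the density is uniformly asymptotic to
$$\omega_{d-2}\,t^{2d-3}\Big(\frac{\sqrt3}2\Big)^{d-3}\Big(\frac{2\pi}{\sqrt3t}\Big)^{\frac{d-1}2}\exp\Big(\sqrt3t-\frac{2y_1+2y_2+y_3}{\sqrt3}\Big).$$
Integration gives
$$J(t)\sim\sqrt3\,\omega_{d-2}\,t^{d-2}\big(\sqrt3\pi t/2\big)^{\frac{d-1}2}e^{\sqrt3t},$$
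which is the second claim. Setting $y_1=0$ instead of integrating over it gives the third.

In both cases $(p,p',D)/t\to(1,1,1)$, and the direction of $w+w'$ tends to $\mathbf e$, in probability. Invariance under the orthogonal maps fixing $\mathbf e$ identifies the limit law. ∎

### 7.2 Proof of Theorem 4.4

Here $s/\ell\to1/c_k<0.8$. Call $x\in X$ *marked* if there is $t\in[s,\ell]$ such that $x$ is a $k$-spike at radius $t$ and $t-b\le u(x)\le2\ell$. Let $F$ be the number of marked vertices, and $F_0$ the number for which $t=s$ works.

**Reduction to marked vertices.** By (10), $\mathbb EN^*\to0$. Suppose that $\mathcal G$ holds and $N^*=0$, and let $x$ be a $k$-spike at a radius $t\ge s$. By (6) and (9), $t-b\le u(x)\le2\ell$. By (2) and (3), its closed neighbourhood has total height greater than $c_kt$. Since $N^*=0$, this forces $t<1.01s<\ell$, so $x$ is marked. Theorem 4.3(2) now shows that w.h.p.
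$$\beta_k(r_n)=F_0,\qquad\text{and}\qquad T_{k,n}\le r_n\iff F=0.\tag{12}$$

**The means.** We have $|\bar R_n-R_n|=O(a_n\ell)$, so the hypothesis on $\psi''$ gives $\epsilon_n=O(\ell^2/\log n)$. Consequently, uniformly for $|u(x)|\le2\ell$ and $|w|\le\ell$, and with $\mathbf e=x/|x|$,
$$\mu(x-w)=(1+o(1))\,e^{-u(x)+\langle w,\mathbf e\rangle}.\tag{13}$$

For a list of $k$ pairs $\mathbf w=(w_1,w_1',\dots,w_k,w_k')$, let $t^*$ be the maximum of $s$ and the $2k$ norms. Let $s^*$ be the maximum of $t^*$ and all distances between points of different pairs. Put
$$\Omega:=\{\mathbf w:\ s^*\le\ell,\ \ s^*<|w_i-w_i'|\text{ for all }i\}.$$
A vertex $x$ is marked exactly when there is $\mathbf w\in\Omega$ such that its neighbours at radius $s^*$ are the points $x-w_i$, $x-w_i'$, and $s^*-b\le u(x)\le2\ell$. These points are its $2k$ nearest neighbours, and the pairs realize the $k$ longest distances among them. So $\mathbf w$ is unique up to $2^kk!$ relabellings.

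Apply the Mecke formula. By (13), the probability that $B(x,s^*)$ contains no further point is $\exp(-(1+o(1))V(s^*)e^{-u(x)})$. Uniformly for $s^*\in[s,\ell]$,
$$\int_{s^*-b}^{2\ell}e^{-(2k+1)u}\exp\big(-(1+o(1))V(s^*)e^{-u}\big)du\sim\frac{(2k)!}{V(s^*)^{2k+1}},$$
because $V(s^*)e^{-u}$ tends to $\infty$ at the lower endpoint and to $0$ at the upper one. Hence
$$\mathbb EF\sim(2k-1)!!\,\omega_{d-1}\Lambda^{d-1}\int_\Omega\frac{\exp\sum_i\langle w_i+w_i',\mathbf e\rangle}{V(s^*)^{2k+1}}\,d\mathbf w.\tag{14}$$
The same formula, restricted to $s^*=s$, gives $\mathbb EF_0$.

Replacing $s^*$ by $t^*$, both in the integrand and in $\Omega$, can only increase these integrals. According to whether $t^*=s$ or one of the $2k$ norms equals $t^*>s$, the integral in (14) becomes
$$\frac{J(s)^k}{V(s)^{2k+1}}+\int_s^\ell\frac{2k\,J_\partial(t)J(t)^{k-1}}{V(t)^{2k+1}}\,dt,\tag{15}$$
where the first term corresponds to $F_0$.

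This replacement changes each integral only by a factor $1+o(1)$. For $k=1$ we have $s^*=t^*$. For $d\ge3$, the pairs are independent under each normalized product measure in (15). By Lemma 7.1, the distances between points of different pairs, divided by $t^*$, converge in law to $|\mathbf f_i\pm\mathbf f_j|/2$, with $\mathbf f_i$ independent and uniform on $S^{d-2}$. These limits are almost surely less than $1$. So $s^*=t^*$ on a proportion $1-o(1)$ of the mass, uniformly in $t^*\ge s$.

Let $\lambda(t):=A\,e^\ell\,t^\theta e^{-c_kt}$. Lemma 7.1 and $\Lambda\sim v\log n$ give, uniformly in $t\ge s$,
$$(2k-1)!!\,\omega_{d-1}\Lambda^{d-1}\frac{J(t)^k}{V(t)^{2k+1}}\sim\lambda(t).$$
By the choice of $r_n$ we have $\lambda(s)\to e^{-\zeta}$, and $\int_s^\ell\lambda(t)dt\sim\lambda(s)/c_k$. Therefore
$$\mathbb EF_0\to e^{-\zeta},\qquad\mathbb EF\to\Big(1+\frac{4k}{\sqrt3\,c_k}\Big)e^{-\zeta}.\tag{16}$$

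**Poisson approximation.** We use the Chen–Stein bound ([3], [20, Theorem 2.1]). Let $(I_Q)$ be finitely many indicators with means $p_Q$ and a dependency graph $\sim$. The total variation distance between $\sum I_Q$ and a Poisson variable with the same mean is at most
$$3\Big(\sum_Qp_Q^2+\sum_{Q\sim Q'}\big(p_Qp_{Q'}+\mathbb EI_QI_{Q'}\big)\Big),\tag{17}$$
where the second sum is over ordered pairs of distinct adjacent indices.

Cover the shell $\{s-b\le u\le2\ell\}$ by grid cubes $Q$ of side $\ell$, and let $I_Q$ indicate that $Q$ contains a marked vertex. Joining cubes at distance at most $2\ell$ gives a dependency graph of bounded degree. We have $\max p_Q\le\ell^de^{-\phi(s-b)}\to0$ and $\sum p_Q\le\mathbb EF=O(1)$. So the terms of (17) involving products of means tend to zero.

Let $x\ne x'$ be marked vertices in equal or adjacent cubes. Let $W$ be the closed neighbourhood of $x$ at a radius $t$ witnessing its mark. Apply (2) and (3) to the base $\{x\}$, with the origin in place of $o$ and $u+b$ in place of $h$. They show that $u+b\ge0$ on $W$, and that each of the $k$ pairs contributes at least $\kappa s$ to $\sum_W(u+b)$. Both $x$ and $x'$ have $u+b\ge s$. Whether or not $x'\in W$, it follows that
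$$\sum_{W\cup\{x'\}}(u+b)\ge(c_k+1-\kappa)s.$$
Thus $W\cup\{x'\}$ is counted by $N^*$, and there are at most $(2k+2)^2N^*$ such ordered pairs $(x,x')$. Since $\mathbb EN^*\to0$, both $\sum_{Q\sim Q'}\mathbb EI_QI_{Q'}$ and $\mathbb E(F-\sum I_Q)$ tend to zero.

So $F$ converges to the Poisson law with the mean given in (16), and the same argument applies to $F_0$. By (12), this proves the theorem. ∎

## 8 Conclusion

For light-tailed samples, the connectivity threshold is the last of infinitely many sharp homological thresholds, located at the fractions $1/(1+(2-\sqrt3)k)$ of it. In each degree the final obstruction is a vertex of degree $2k$ whose neighbours form $k$ non-adjacent pairs. By the discrete Hodge theorem [7], these are also the radii at which the higher Laplacians lose their kernels.

Two regimes are not covered. In the plane with $k\ge2$, Theorems 4.1 and 4.3 hold, but the $k$ pairs must be nearly parallel and no longer decouple, and we have not computed the critical window. We also make no claim when $r_n/a_n=O(\log\log\log n)$, where the combinatorial factors in Lemma 6.2 are no longer negligible.
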